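# The Statistical Benefit of Depth: How Incremental Learning Beats Margin Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth is believed to help generalization by steering gradient descent toward solutions built from few features. We prove this, with sharp rates, for diagonal linear networks that learn a $k$-sparse halfspace from $m$ Gaussian examples in dimension $d\ge 2m$. The networks are trained by gradient flow on the logistic or exponential loss, without regularization or early stopping. Up to logarithmic factors, depth two reaches test error $(k/m)^{1/3}$. Our main result is that every depth of four or more reaches the minimax optimal error $k/m$, from every initialization scale. For depth three we determine the error as a function of the initialization scale. When $d\asymp m$ it ranges from $k/m$ to $(k/m)^{2/3}$. Margin maximization does not explain these rates: at every depth of three or more, the maximum-margin network has polynomially larger error than the network found by gradient flow. The rates follow instead from a bound on the number of features that the dynamics can activate.

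## 1 Introduction

Adding layers to a linear model does not change the functions it can express, so any gain in generalization must come from the optimization. Gissin, Shalev-Shwartz and Daniely (2020) proposed incremental learning as the mechanism. A deep model brings in features gradually, and it may fit the data before it has brought in many. They quantified this behavior for population losses, where there is no generalization gap to explain. For classification from a finite sample, they gave experiments and an informal argument that deep diagonal networks stay sparse throughout training. This leaves the central question open: does a deeper network need fewer examples?

Later work described incremental learning on finite samples in regression (Berthier, 2023; Pesme & Flammarion, 2023; Zhao et al., 2026). In regression, however, a vanishing uniform initialization leads to the minimum $\ell_1$-norm interpolator at every depth $N\ge2$ (Arora et al., 2019; Woodworth et al., 2020). Early stopping gives near-optimal sparse regression rates at depth two (Vaškevičius et al., 2019) and at larger depths (Li et al., 2021). These results do not separate the sample complexities of different depths.

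In classification, the usual account of the implicit bias is margin maximization. Gradient flow approaches stationary points of a margin problem, which for diagonal networks involves the $\ell_{2/N}$ quasi-norm (Gunasekar et al., 2018; Lyu & Li, 2020). Moroshko et al. (2020) study how the trajectory depends on the initialization scale. At depth two the margin problem is convex. For isotropic Gaussian data its solution has error of order $(\|\sigma^*\|_1^2/m)^{1/3}$, up to logarithms, even if the target $\sigma^*$ is sparse (Chinot et al., 2022; Stojanovic et al., 2022).

For larger depths the margin problem is not convex, and homogeneous networks in general need not find its optimum (Vardi et al., 2022). To our knowledge, the error rate of deep diagonal classifiers was unknown. The optimal rate $k/m$ is attained, up to logarithms, by iterative hard thresholding, which is given $k$ and enforces sparsity explicitly (Matsumoto & Mazumdar, 2024).

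We show that depth alone attains this rate. The table summarizes the test error at the end of training, up to logarithms. It takes $d$ to be a large constant multiple of $m$, the initialization scale to be at least one, and the nonzero target weights to have equal magnitudes.

| Depth | Gradient flow | Maximum-margin network |
|---|---|---|
| $N=1$ | constant | constant |
| $N=2$ | $(k/m)^{1/3}$ | $(k/m)^{1/3}$ |
| $N=3$ | $(k/m)^{2/3}$ | at least $(k/m)^{1/2}$ |
| $N\ge4$ | at most $k/m$ (minimax optimal) | at least $(k/m)^{(N-1)/(N+1)}$ |

The first two rows were essentially known, and the last two are new. Our upper bounds hold for every sparse target and every well-conditioned covariance. They need neither incoherence nor a lower bound on the nonzero weights.

## 2 Dynamical Analysis of Deep Diagonal Classifiers

### 2.1 Preliminaries

Inputs are drawn from $\mathcal N(0,\Sigma)$ on $\mathbb R^d$, with $I\preceq\Sigma\preceq\kappa I$. Labels are $y=\operatorname{sign}\langle\sigma^*,x\rangle$, where $\sigma^*$ is $k$-sparse and $\sigma^{*\top}\Sigma\sigma^*=1$. In particular $\|\sigma^*\|_2\le1$ and $\|\sigma^*\|_1\le\sqrt k$. We call $\sigma^*$ *flat* if it has exactly $k$ nonzero entries, all of the same magnitude.

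The test error is $\operatorname{err}(\sigma)=\Pr[y\langle\sigma,x\rangle\le0]$. For $\sigma\neq0$ it equals $\theta/\pi$, where $\theta$ is the angle between $\Sigma^{1/2}\sigma$ and $\Sigma^{1/2}\sigma^*$.

We observe $m$ independent examples, with $1\le k\le m\le d/2$. Let $X\in\mathbb R^{m\times d}$ have rows $y_jx_j^\top$. The margins of a predictor $\sigma$ are $u=X\sigma$, and those of the target are $g=X\sigma^*$.

We use the signed depth-$N$ model of Woodworth et al. (2020) and Gissin et al. (2020, Appendix D), with entrywise powers:
$$\sigma=w_+^N-w_-^N,\qquad w_+(0)=w_-(0)=\alpha^{1/N}\mathbf 1 .$$
The weights $w=(w_+,w_-)$ follow gradient flow on
$$L(\sigma)=\frac1m\sum_j\ell(u_j),\qquad \ell(u)=e^{-u}\ \text{ or }\ \ell(u)=\log(1+e^{-u}).$$
Untied layers with equal initial weights give the same trajectory, up to a rescaling of time.

We write $r=-\ell'$, $q=2/N$ and $\Lambda=\log d$. Positive constants $C,c$ depend only on $N$ and $\kappa$, and we assume $d\ge C$. The notation $A\lesssim B$ means $A\le C\Lambda^CB$. "With high probability" means with probability at least $1-1/d$.

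### 2.2 Gradient Flow in Dual Variables

The following representation is due to Woodworth et al. (2020); see also Moroshko et al. (2020).

**Proposition 1.** *Let $N\ge3$, $\nu=N/(N-2)$ and $c_\alpha=N(N-2)\alpha^{1-q}$. Define*
$$\lambda_j(t)=\frac{c_\alpha}m\int_0^t r(u_j(t'))\,dt',\qquad z=X^\top\lambda,\qquad h(z)=(1-z)^{-\nu}-(1+z)^{-\nu}.$$
*Then $\|z(t)\|_\infty<1$ and $\sigma_i(t)=\alpha h(z_i(t))$ for all $t$. Almost surely, $\lambda(t)$ converges and $L(\sigma(t))\to0$.*

*Proof.* The flow exists for all time because the loss is smooth and nonnegative. Its equations are $\dot w_\pm=\mp Nw_\pm^{N-1}\nabla L$, so the weights stay positive. Integrating gives $w_\pm^{2-N}=\alpha^{q-1}(1\mp z)$, which proves the first two claims.

Each $\lambda_j$ increases, each $g_j$ is almost surely positive, and $\langle\lambda,g\rangle=\langle z,\sigma^*\rangle\le\sqrt k$. Hence $\lambda$ converges. It follows that $\min_ju_j\to\infty$ along a sequence of times. Since $L$ is nonincreasing, it tends to zero. ∎

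We call $\tau=\|\lambda\|_1$ the *dual mass* and denote its limit by $T$. It is strictly increasing, so it can serve as a clock. Primes on functions of $\tau$ denote derivatives in this clock. Thus
$$\lambda'=p,\qquad p_j=\frac{r(u_j)}{\sum_i r(u_i)} .$$
Two further quantities drive the analysis, the *deficit* $\Delta$ and the *energy* $F$:
$$\Delta=\|\sigma^*\|_1-\langle\sigma^*,z\rangle,\qquad F=\alpha\sum_i\int_0^{z_i}h .$$
Both are nonnegative, and
$$\Delta'=-\langle p,g\rangle,\qquad F'=\langle p,u\rangle. \tag{1}$$

## 3 Incremental Learning and Generalization

A feature can acquire a large weight only when its accumulated correlation $z_i$ comes close to $\pm1$. This suggests a way to count the features that have been learned.

**Definition 1.** For $N\ge3$, feature $i$ is *active* at time $t$ if $|z_i(t)|>1-1/\Lambda$.

An inactive feature has $|\sigma_i(t)|\le\alpha\Lambda^3$, so its weight is still at the scale of the initialization. Define the rates
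$$\eta_2=\Big(\frac km\Big)^{1/3},\qquad \eta_3=\max\Big\{\frac km,\ \min\Big\{\Big(\frac{k^2}{md}\Big)^{1/3},\Big(\frac{k^4\alpha^2}{m^3}\Big)^{1/7}\Big\}\Big\},\qquad \eta_N=\frac km\quad(N\ge4).$$

**Theorem 1.** *Let $N\ge3$. With high probability, the following holds for both losses and all $\alpha>0$ simultaneously. At every time the number of active features is $\lesssim m\eta_N$, and*
$$\limsup_{t\to\infty}\operatorname{err}(\sigma(t))\lesssim\eta_N .$$

*Proof sketch (details are in Appendices A and B).* A geometric lemma shows that the number of active features is $\lesssim1+\tau^2$. It therefore suffices to bound $T$.

The deficit is a budget that starts at no more than $\sqrt k$. By (1), it is spent quickly unless $p$ concentrates on examples very close to the true decision boundary. While $\Delta$ is of order $\sqrt k\varepsilon$, the active features leave about $\varepsilon m$ examples poorly classified. We show that the dual mass is then spread over about $\varepsilon m$ examples. For small $\alpha$ this follows from the shape of the loss. For large $\alpha$ it follows because the inactive features act as a quadratic penalty on $\lambda$.

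Most of any $\varepsilon m$ examples have target margin at least of order $\varepsilon$, so the deficit halves after a mass of about $\sqrt k$. There are logarithmically many halvings.

Depth enters through a correction to this picture. A feature that has already been learned still contributes about $|\sigma_i^*|(\alpha/|\sigma_i|)^{1-2/N}$ to the deficit. This term is harmless for $N\ge4$, and it produces $\eta_3$ for $N=3$. ∎

For $N\ge4$ the network has $\lesssim k$ active features at all times, although it is never told $k$. The rate cannot be improved beyond logarithms. Even when $\Sigma=I$ and a support of size $k\ge2$ is known, reaching error $\varepsilon$ requires $\Omega(k/\varepsilon)$ examples (Long, 1995).

With a large initialization, asymptotic behavior may appear only at extremely small losses (Moroshko et al., 2020). With a polynomially small initialization, the guarantee holds after polynomial flow time and persists from then on.

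**Theorem 2.** *Let $N\ge3$. With high probability, for both losses, all $\alpha\le1/d$ and all $t\ge0$,*
$$\operatorname{err}(\sigma(t))\lesssim L(\sigma(t))+\eta_N .$$
*Moreover, $L(\sigma(t))\lesssim k/m$ for $t\ge m^2\alpha^{q-1}$. In particular, $\alpha=d^{-2}$ gives error $\lesssim k/m$ for all $t\ge m^2d^2$.*

The proof is in Appendix C.

## 4 Separation Results

### 4.1 Shallower Networks

At depth one, $\sigma=X^\top\lambda$ for some $\lambda$. Since $\|X\Sigma\sigma^*\|_2\le C\sqrt{m+\Lambda}$ with high probability, Lemma 1(a) below gives $\cos\theta\le C\sqrt{(m+\Lambda)/d}$. So the error stays near $1/2$ when $d\gg m$. The next theorem settles depths two and three.

**Theorem 3.** *With high probability, the following hold for both losses and all $\alpha>0$.*

1. *For $N=2$, $\limsup_{t\to\infty}\operatorname{err}(\sigma(t))\lesssim\eta_2$.*
2. *For $N\in\{2,3\}$, if $\sigma^*$ is flat and $\eta_N\ge C\Lambda^Ck/m$, then $\liminf_{t\to\infty}\operatorname{err}(\sigma(t))\gtrsim\eta_N$.*

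The proof is in Appendix D. For $N=2$ it recovers, up to logarithms, the isotropic rates of Chinot et al. (2022) and Stojanovic et al. (2022), and extends them to our covariances.

For $N=3$ the theorem shows that both terms in the minimum defining $\eta_3$ are real. For example, take $k=1$ and $d=2m$. Depth three is optimal only when $\alpha\lesssim m^{-2}$. Depth four is optimal at every initialization scale, and depth two at none.

### 4.2 Margin Maximization

The least value of $\|w\|_2^2$ among weights that represent $\beta$ is $\|\beta\|_q^q$. Maximizing the normalized margin of the network therefore means maximizing $\min_j(X\beta)_j/\|\beta\|_q$.

**Theorem 4.** *Let $N\ge3$, let $\sigma^*$ be flat, and let $m\ge Ck\Lambda^C$. With high probability, every $\beta$ whose normalized margin is at least half of the maximum satisfies*
$$\operatorname{err}(\beta)\gtrsim(k/m)^{\frac{N-1}{N+1}} .$$

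The proof is in Appendix E. Since $\eta_3\le(k/m)^{2/3}$, this error is polynomially larger than that of gradient flow at every fixed depth $N\ge3$. Once $m/k$ exceeds a large enough power of $\Lambda$, the limiting classifiers have less than half of the maximum margin, at every initialization scale.

A near-maximal margin requires many irrelevant features, which serve to push away the examples that lie close to the boundary. A deep network runs out of dual mass before it can activate them.

## 5 Conclusion

Depth improves the exponent of the learning curve of diagonal linear classifiers, and four layers suffice for the optimal exponent at every initialization scale. The improvement comes from a constraint on the whole trajectory, and it would be lost if training maximized the margin globally.

Our results concern gradient flow, symmetric initialization, Gaussian inputs and noiseless labels. The lower bounds for gradient flow concern the end of training, and they do not rule out a better rate for an early-stopped shallow network. Discrete steps, label noise and convolutional networks remain open.

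## Appendix A. Properties of the Data

Decomposing each input along $\Sigma\sigma^*$ gives
$$X=g(\Sigma\sigma^*)^\top+ZB,\qquad B=(\Sigma-\Sigma\sigma^*\sigma^{*\top}\Sigma)^{1/2}, \tag{2}$$
where $Z$ is an $m\times d$ standard Gaussian matrix independent of $g$. Both $\|B\|$ and $\|\Sigma\sigma^*\|_2$ are at most $\sqrt\kappa$.

Let $P(b,\rho)=\Pr[y\langle b,x\rangle\le\rho]$, and let $\hat P(b,\rho)$ be the corresponding fraction of the sample.

**Lemma 1.** *With probability at least $1-d^{-2}$, the following hold.*

*(a) For all $\lambda$, $\frac14\sqrt d\,\|\lambda\|_2\le\|X^\top\lambda\|_2\le C\sqrt d\,\|\lambda\|_2$. All entries of $X$ and $g$ have magnitude at most $C\sqrt\Lambda$.*

*(b) For a constant $C_1\ge1$, all $s\ge1$, all $s$-sparse $b$ and all $\rho$,*
$$P(b,\rho)\le2\hat P(b,\rho)+C_1s\Lambda/m,\qquad \hat P(b,\rho)\le2P(b,\rho)+C_1s\Lambda/m .$$

*(c) For every $M\le m$, the average of the rows of $ZB$ indexed by the $M$ smallest $g_j$ has $\ell_\infty$ norm at most $C\sqrt{\Lambda/M}$.*

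*Proof.* We have $X=\operatorname{diag}(y)G\Sigma^{1/2}$ with $G$ standard Gaussian. Except with probability $2e^{-cd}$, the singular values of $G$ are within $\sqrt m+0.04\sqrt d$ of $\sqrt d$. Together with Gaussian tail bounds, this gives (a).

The $s$-sparse affine halfspaces cut out at most $d^s(2m+1)^{s+1}\le d^{4s}$ subsets of any $2m$ points. The relative VC inequalities (Boucheron et al., 2005, Theorem 5.1) therefore give
$$P-\hat P\le \xi\sqrt P,\qquad \hat P-P\le \xi\sqrt{\hat P}$$
uniformly over this class, except with probability $8d^{4s}e^{-m\xi^2/4}$. Taking $\xi^2=C_1s\Lambda/m$ and summing over $s$ gives (b).

Conditionally on $g$, each entry of the average in (c) is a centered Gaussian with variance at most $\kappa/M$. A union bound gives (c). ∎

We work on this event from now on. Part (a) gives
$$\|X^\top\lambda\|_\infty\le1\ \Longrightarrow\ \|\lambda\|_2\le4. \tag{3}$$
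Part (b), applied to $b=\sigma^*$, gives
$$\#\{j:g_j\le\varepsilon\}\le2m\varepsilon+Ck\Lambda\quad(\varepsilon>0),\qquad \#\{j:g_j\le\varepsilon\}\ge cm\varepsilon\quad(Ck\Lambda/m\le\varepsilon\le1). \tag{4}$$

**Lemma 2.** *If $\mu\in\mathbb R^m_{\ge0}$ and $\|\mu\|_2\le4$, then*
$$\|\mu\|_1\lesssim\sqrt k+\big(m\|\mu\|_2^2\langle\mu,g\rangle\big)^{1/3}.$$

*Proof.* Split the examples according to whether $g_j\le\varepsilon$. By (4),
$$\|\mu\|_1\le\|\mu\|_2\sqrt{2m\varepsilon+Ck\Lambda}+\langle\mu,g\rangle/\varepsilon .$$
Now optimize over $\varepsilon>0$. ∎

The next lemma converts dual mass into sparsity. The idea is that a Gaussian vector with many entries just below a threshold also has many entries above it. Maurey's sampling argument makes this uniform in $\lambda$.

**Lemma 3.** *Except with additional probability $d^{-2}$, every $\lambda\ge0$ with $\|X^\top\lambda\|_\infty\le1$ satisfies*
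$$\#\{i:|(X^\top\lambda)_i|>1-1/\Lambda\}\le C\Lambda^7(1+\|\lambda\|_1^2).$$

*Proof.* Put $\delta=1/\Lambda\le1/7$, $a_-=1-3\delta$ and $a_+=1+\delta$. Let $f_\pm$ be the Euclidean distance to the cube $[-a_\pm,a_\pm]^d$. These functions are $1$-Lipschitz.

*A Gaussian comparison.* Let $\xi\sim\mathcal N(0,v)$ have density $\varphi$, and set
$$\psi(a)=\mathbb E(|\xi|-a)_+^2=2\int_0^\infty t^2\varphi(a+t)\,dt .$$
If $v\le1/(8\Lambda)$, then $\psi(a_-)\le ve^{-a_-^2/(2v)}\le1/d$.

Suppose instead that $v>1/(8\Lambda)$. Since $a_+\le2a_-$ and $a_+^2-a_-^2\le8\delta$, we have $(a_-+2t)^2\ge(a_++t)^2-8\delta$ for $t\ge0$. Substituting $2t$ for $t$ in the integral gives
$$\psi(a_-)\le8e^{4\delta/v}\psi(a_+)\le8e^{32}\psi(a_+).$$
Summing over coordinates, every centered Gaussian vector $\zeta\in\mathbb R^d$ satisfies
$$\mathbb Ef_-(\zeta)^2\le C\,\mathbb Ef_+(\zeta)^2+1. \tag{5}$$

*A net.* For an integer $K\ge1$, let $M=\lceil CK^2\Lambda^4\rceil$. Let $\mathcal C_K$ be the set of averages of $M$ vectors from $\{0,Ke_1,\dots,Ke_m\}$ that have Euclidean norm at most $8$. This is a deterministic set of size at most $d^M$.

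For $\hat\lambda\in\mathcal C_K$ put $\zeta=BZ^\top\hat\lambda$. Each $f_\pm(\zeta)$ is an $8\sqrt\kappa$-Lipschitz function of $Z$. By Gaussian concentration,
$$\big|f_\pm(\zeta)-(\mathbb Ef_\pm(\zeta)^2)^{1/2}\big|\le C\sqrt{M\Lambda} \tag{6}$$
except with probability $4d^{-4M}$. By a union bound, (6) holds for all $K$ and all $\hat\lambda\in\mathcal C_K$, except with probability $d^{-2}$.

*Approximation.* Given $\lambda$, take $K=\lfloor\|\lambda\|_1\rfloor+1$. Average $M$ independent random vectors, each equal to $Ke_j$ with probability $\lambda_j/K$ and to $0$ otherwise. By Hoeffding's inequality and Lemma 1(a), some outcome $\hat\lambda$ has $\|X^\top(\hat\lambda-\lambda)\|_\infty\le\delta$. By (3) it has norm at most $8$, so it lies in $\mathcal C_K$.

Put $\hat z=X^\top\hat\lambda$. Then $f_+(\hat z)=0$, and (2) gives $\|\hat z-\zeta\|_2\le CK\sqrt\Lambda$. Hence $f_+(\zeta)\le C\sqrt{M\Lambda}$. Applying (6), then (5), then (6) again yields $f_-(\zeta)\le C\sqrt{M\Lambda}$, and so $f_-(\hat z)^2\le CM\Lambda$.

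Every coordinate counted in the lemma has $|\hat z_i|>1-2\delta$, and so contributes at least $\delta^2$ to $f_-(\hat z)^2$. There are therefore at most $CM\Lambda^3\le CK^2\Lambda^7$ of them. ∎

The arguments in Appendices B–D are deterministic on the events of Lemmas 1 and 3. This is why they apply to all $\alpha$ at once.

## Appendix B. Proof of Theorem 1

Tracking the correlation with the target goes back to the perceptron bound (Novikoff, 1962). The division into phases is in the spirit of Zhang's (2011) analysis of orthogonal matching pursuit.

Since $1<\nu\le3$, the odd function $h$ satisfies
$$2|z|\le|h(z)|\le(1-|z|)^{-\nu},\qquad |h(z)|\le6\Lambda^4|z|\ \text{ for }|z|\le1-1/\Lambda. \tag{7}$$

At each time write $\sigma=b+v$, where $b$ is the restriction of $\sigma$ to the active features and the support of $\sigma^*$. By Lemma 3, $b$ is $s$-sparse with
$$s=\lceil C\Lambda^7(k+T^2)\rceil .$$
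By (7) and Lemma 1(a),
$$F\ge\alpha\|z\|_2^2\ge\frac{\alpha d}{16}\|\lambda\|_2^2,\qquad \|Xv\|_2^2\le C\Lambda^8\alpha^2d\,\|z\|_2^2\le C\Lambda^8\alpha dF. \tag{8}$$

### B.1 Two Pointwise Bounds

Let $p^+$ be the restriction of $p$ to the examples with $u_j\ge-1$.

**Lemma 4.** *For any margin vector $u$ and any $a\ge\max\{0,\min_ju_j\}$,*
$$\langle p,u\rangle\le(a+2\Lambda)\|p^+\|_1-\tfrac12 .$$

*Proof.* For both losses, $r(u_j)\le e^{-u_j}$ and $\sum_ir(u_i)\ge r(a)\ge e^{-a}/2$. Put $t_j=u_j-a-\Lambda$. Since $d\ge2m$, we get $p_j\le e^{-t_j}/m$, and hence $\sum_jp_j(t_j)_+\le1/e$.

The examples with $u_j\ge-1$ thus contribute at most $(a+\Lambda)\|p^+\|_1+1/e$ to $\langle p,u\rangle$. The others contribute at most $-(1-\|p^+\|_1)$. Adding the two bounds proves the claim. ∎

**Lemma 5.** *There is a constant $C_0\ge4$ such that, at every time and for every $\rho>0$,*
$$\Delta\le C_0\sqrt k\,\Big[P(b,\rho)+\Big(\frac{\alpha\sqrt k\,P(b,\rho)}{\rho}\Big)^{1-q}\Big].$$

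*Proof.* Write $P=P(b,\rho)$. Since $\Delta\le2\sqrt k$, we may assume $P<1/2$. Then $R=\|\Sigma^{1/2}b\|_2$ is positive. From $P\ge\operatorname{err}(b)$ we get $\|b/R-\sigma^*\|_2\le\pi P$. From $P\ge\Pr[|\langle b,x\rangle|\le\rho]$ we get $1/R\le CP/\rho$.

Now
$$\Delta=\sum_{i:\,\sigma_i^*\ne0}|\sigma_i^*|\,(1-z_i\operatorname{sign}\sigma_i^*).$$
If $b_i/\sigma_i^*<R/2$, then $|\sigma_i^*|\le2|b_i/R-\sigma_i^*|$. By Cauchy–Schwarz, these indices contribute at most $4\pi\sqrt kP$.

For the other indices, $z_i$ has the sign of $\sigma_i^*$. Since $1/\nu=1-q$, (7) gives $1-|z_i|\le\big(2\alpha/(R|\sigma_i^*|)\big)^{1-q}$. These indices contribute at most
$$(2\alpha/R)^{1-q}\sum_i|\sigma_i^*|^q\le C(\alpha P/\rho)^{1-q}\,k^{1-q/2}.$$
This is the second term of the claim. ∎

### B.2 The Total Dual Mass

**Proposition 2.** *For every $N\ge3$ and $\alpha>0$, we have $T^2\lesssim m\eta_N$.*

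*Proof.* We may assume $T\ge\sqrt k$, so that $T^2\le s\lesssim T^2$. By (3), $T\le4\sqrt m$.

**Step 1: phases.** Put $\varepsilon_l=2^{-l}$. Let $l^*$ be the largest $l\ge0$ with $\varepsilon_l\ge C_1s\Lambda/m$, or $0$ if there is none. Then
$$\frac{T^2}{16m}\le\varepsilon_{l^*}\lesssim\frac{T^2}m,\qquad l^*\le C\Lambda. \tag{9}$$
For $0\le l\le l^*$ define
$$\omega_l=\frac{\alpha dT}{m\varepsilon_l},\qquad \rho_l=\max\{1,\omega_l\},\qquad D_l=3C_0\sqrt k\,\Big[\varepsilon_l+\Big(\frac{\alpha\sqrt k\,\varepsilon_l}{\rho_l}\Big)^{1-q}\Big].$$
These levels satisfy $D_l\le D_{l-1}\le4D_l$ and $D_0\ge\Delta(0)$.

Since $\Delta$ decreases, the set of $\tau\in[0,T)$ with $\Delta(\tau)>D_l$ is an interval $[0,\tau_l)$. We have $0=\tau_0\le\dots\le\tau_{l^*}\le T$. Phase $l$ is $[\tau_{l-1},\tau_l)$, and the final phase is $[\tau_{l^*},T)$. Some phases may be empty.

**Step 2: the energy stays small.** Fix $1\le l\le l^*$ and $\tau<\tau_l$. Lemma 5 gives $P(b,\rho_l)>3\varepsilon_l$. By Lemma 1(b), at least $m\varepsilon_l$ examples have $(Xb)_j\le\rho_l$.

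At most $m\varepsilon_l/2$ examples have $(Xv)_j^2>2\|Xv\|_2^2/(m\varepsilon_l)$. Using (8), we conclude that at least $m\varepsilon_l/2$ examples satisfy
$$u_j\le\rho_l+C\Lambda^4\sqrt{\omega_lF/T}. \tag{10}$$
By (1) and Lemma 4,
$$F'\le3\Lambda\rho_l+C\Lambda^4\sqrt{\rho_lF/T}\quad\text{on }[0,\tau_l).$$
Let $\bar F$ be the maximum of $F$ on $[0,\tau]$. Since $F(0)=0$, integration gives $\bar F\le3\Lambda\rho_lT+C\Lambda^4\sqrt{\rho_lT\bar F}$. Therefore
$$F\le C\Lambda^8\rho_lT\quad\text{on }[0,\tau_l). \tag{11}$$
In particular, the right side of (10) is at most $\rho_l+C_2\Lambda^8\sqrt{\omega_l\rho_l}$, for a constant $C_2\ge1$.

**Step 3: the mass is spread out.** Call phase $l$ *early* if $\omega_l\le(C_2\Lambda^8)^{-2}$, and *late* otherwise. Since $\omega_l$ increases with $l$, the early phases together form an initial interval $[0,\tau_e)$.

For an early phase, put $\mu_l=\int_{\tau_{l-1}}^{\tau_l}p^+\,d\tau$. Here $\rho_l=1$, and Step 2 shows that at least $m\varepsilon_l/2$ examples have $u_j\le2$. Thus
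$$\|p^+\|_2^2\le\|p^+\|_\infty\le\frac{2r(-1)}{m\varepsilon_l\,r(2)},\qquad\text{so}\qquad\|\mu_l\|_2^2\le\frac{CT^2}{m\varepsilon_l}.$$
Lemma 4 with $a=2$ gives $F'\le4\Lambda\|p^+\|_1-\frac12$ on $[0,\tau_e)$. Since $F\ge0=F(0)$, integration yields
$$\tau_e\le8\Lambda\sum_{l\text{ early}}\|\mu_l\|_1 .$$

For a late phase, put $\mu_l=\int_{\tau_{l-1}}^{\tau_l}p\,d\tau$, so that $\|\mu_l\|_1$ is the length of the phase. Here $\rho_l/\omega_l\lesssim1$. By (8) and (11),
$$\|\mu_l\|_2^2\le\|\lambda(\tau_l)\|_2^2\lesssim\frac{\rho_lT}{\alpha d}=\frac{\rho_l}{\omega_l}\cdot\frac{T^2}{m\varepsilon_l}\lesssim\frac{T^2}{m\varepsilon_l}.$$
In both cases, (1) gives $\langle\mu_l,g\rangle\le D_{l-1}\le4D_l$.

For the final phase, put $\mu_{l^*+1}=\int_{\tau_{l^*}}^Tp\,d\tau$. Then $\langle\mu_{l^*+1},g\rangle\le D_{l^*}$. By (3) and (9), $\|\mu_{l^*+1}\|_2^2\le16\lesssim T^2/(m\varepsilon_{l^*})$.

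**Step 4: summing the phases.** Let $Q=\max_{0\le l\le l^*}D_l/\varepsilon_l$, and note that $Q\ge\sqrt k$. Every $\mu_l$ lies entrywise between $0$ and the limit of $\lambda$, so $\|\mu_l\|_2\le4$. Step 3 shows that $m\|\mu_l\|_2^2\langle\mu_l,g\rangle\lesssim T^2Q$. Lemma 2 now gives
$$T\le8\Lambda\sum_{l=1}^{l^*+1}\|\mu_l\|_1\lesssim\sqrt k+(T^2Q)^{1/3},$$
and hence $T\lesssim Q$.

Put $Y=T/\sqrt k\ge1$. We have $\alpha\varepsilon_l/\rho_l=\min\{\alpha\varepsilon_l,\ m\varepsilon_l^2/(dT)\}$. By (9), there is therefore some $\varepsilon\in[kY^2/(16m),1]$ with
$$Y\lesssim1+\min\Big\{(\alpha\sqrt k)^{1-q}\varepsilon^{-q},\ \Big(\frac m{dY}\Big)^{1-q}\varepsilon^{1-2q}\Big\}. \tag{12}$$

If $N\ge4$, then $q\le1/2$, and the second entry of the minimum is at most $1$. Hence $Y\lesssim1$ and $T^2\lesssim k$.

If $N=3$, cube (12) and use the lower bound on $\varepsilon$:
$$Y^3\lesssim1+\min\Big\{\frac{\alpha m^2}{k^{3/2}Y^4},\ \frac{m^2}{dkY^3}\Big\}.$$
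So either $Y\lesssim1$, or both $Y^7\lesssim\alpha m^2k^{-3/2}$ and $Y^6\lesssim m^2/(dk)$. In either case $T^2=kY^2\lesssim m\eta_3$. ∎

### B.3 Completing the Proof

Lemma 3 and Proposition 2 give the bound on the number of active features at every time.

Let $S$ be the set of $i$ with $|z_i(t)|\to1$. Applying Lemma 3 to the limit of $\lambda$ gives $|S|\lesssim m\eta_N$. Outside $S$, each $\sigma_i(t)$ has a finite limit.

All margins tend to infinity, by Proposition 1. Thus the restriction $\sigma_S(t)$ eventually classifies every training example correctly, and Lemma 1(b) gives $\operatorname{err}(\sigma_S(t))\lesssim\eta_N$. Finally, $\|\sigma(t)\|_2\to\infty$ while $\sigma(t)-\sigma_S(t)$ stays bounded. The angle between $\sigma(t)$ and $\sigma_S(t)$ therefore tends to zero, which proves the theorem. ∎

## Appendix C. Proof of Theorem 2

Use the decomposition $\sigma=b+v$ from Appendix B, where now $s\lesssim m\eta_N$. For $\alpha\le1/d$ we have $\|v\|_2^2\le\Lambda^6/d$, and so $\|Xv\|_2^2\le C\Lambda^6$.

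If $(Xb)_j\le1$, then $u_j\le2$ or $(Xv)_j>1$. Hence $\hat P(b,1)\le L(\sigma)/\ell(2)+C\Lambda^6/m$. By Lemma 1(b) and Chebyshev's inequality,
$$\operatorname{err}(\sigma)\le P(b,1)+\Pr[|\langle v,x\rangle|>1]\lesssim L(\sigma)+\eta_N .$$

For the loss we use the standard mirror descent inequality. In the original time, $\dot z=-c_\alpha\nabla L(\sigma)$. For any $\beta$, convexity of $L$ gives
$$\frac d{dt}\big(F-\langle\beta,z\rangle\big)=-c_\alpha\langle\nabla L(\sigma),\sigma-\beta\rangle\le-c_\alpha\big(L(\sigma)-L(\beta)\big).$$
Since $L(\sigma(t))$ is nonincreasing, $F\ge0$ and $\|z\|_\infty<1$, integration gives
$$L(\sigma(t))\le L(\beta)+\frac{\|\beta\|_1}{c_\alpha t}.$$
Take $\beta=m\sigma^*$. By (4), $L(\beta)\le\frac1m\#\{j:g_j\le\Lambda/m\}+e^{-\Lambda}\lesssim k/m$. For $t\ge m^2\alpha^{q-1}$, the second term is at most $\sqrt k/m$. Finally, $\alpha=d^{-2}$ gives $\eta_3=k/m$. ∎

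## Appendix D. Proof of Theorem 3

### D.1 A Large Margin Forces a Large Error

**Lemma 6.** *Let $N\ge2$, let $\sigma^*$ be flat, and let $Ck\Lambda/m\le\varepsilon\le1$. Suppose that $X\beta\ge\mathbf 1$ and $\|\beta\|_q\le k^{1/q-1/2}/\varepsilon$. Then either $\operatorname{err}(\beta)\ge c$, or $\beta=R\sigma^*+v$ with*
$$0<R\le C/\varepsilon,\qquad\|v\|_1\ge c\sqrt{m\varepsilon/\Lambda},\qquad\operatorname{err}(\beta)\ge c\varepsilon\|v\|_2 .$$
*In particular, if $\beta$ has $\lesssim m\varepsilon$ nonzero entries, then $\operatorname{err}(\beta)\gtrsim\varepsilon$.*

*Proof.* Put $R=\beta^\top\Sigma\sigma^*$, $v=\beta-R\sigma^*$ and $\theta=\pi\operatorname{err}(\beta)$. We may assume that $R>0$ and $\tan^2\theta\le1/(8\kappa)$, since otherwise $\operatorname{err}(\beta)\ge c$.

We have $\|v\|_2\le R\tan\theta$, so at most $k/2$ entries of $v$ exceed $R/(2\sqrt{\kappa k})$ in magnitude. The nonzero entries of $\sigma^*$ have magnitude at least $1/\sqrt{\kappa k}$. Hence $\|\beta\|_q\ge cRk^{1/q-1/2}$, which gives $R\le C/\varepsilon$. It follows that $\theta\ge\frac12\tan\theta\ge c\varepsilon\|v\|_2$.

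By (4), the number $M$ of examples with $g_j\le1/(2R)$ is at least $cm\varepsilon$. Each of them has $(Xv)_j\ge1/2$. Since $v^\top\Sigma\sigma^*=0$, (2) gives $Xv=ZBv$. Averaging over these examples and using Lemma 1(c), we get $\frac12\le C\sqrt{\Lambda/M}\,\|v\|_1$.

For the last claim, $v$ also has $\lesssim m\varepsilon$ nonzero entries. Cauchy–Schwarz then gives $\|v\|_2\gtrsim1$. ∎

### D.2 The Limiting Margin

We use a theorem of Lyu & Li (2020, Theorem 4.1, extended to the logistic loss in their Appendix A). Consider gradient flow on a smooth $N$-homogeneous model with either of our losses, and put $\Gamma=\ell^{-1}\big(\sum_j\ell(u_j)\big)$. Once $\Gamma>0$, the ratio $\Gamma/\|w\|_2^N$ is nondecreasing.

Suppose that $L\to0$. Then this ratio has a limit $\gamma>0$, which is finite because $\Gamma\le\min_ju_j$. We have $e^{-x}/2\le\ell(x)\le e^{-x}$ for $x\ge0$. So whenever $\min_ju_j>\Lambda$, we have $\Gamma\ge\min_ju_j-\Lambda>0$. It follows that $\min_ju_j\le\gamma\|w\|_2^N+\Lambda$ at all times. Lemma 4 gives
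$$\langle p,u\rangle\le\gamma\|w\|_2^N+3\Lambda. \tag{13}$$
Also $\|\sigma\|_q\le\|w\|_2^N$. Hence $\sigma/(\gamma\|w\|_2^N)$ is bounded, and each of its limit points $\beta$ satisfies
$$X\beta\ge\mathbf 1,\qquad\|\beta\|_q\le1/\gamma. \tag{14}$$
The error is continuous away from zero, so it suffices to bound $\operatorname{err}(\beta)$ for these limit points.

### D.3 Depth Two

We first rederive the known convergence to the maximum $\ell_1$ margin, which we denote by $\gamma_1>0$. Define $\lambda$, $z$ and $\tau$ as in Section 2.2, with $4$ in place of $c_\alpha$. Then $w_\pm=\sqrt\alpha\,e^{\pm z/2}$. The function $\Phi=\|w\|_2^2=2\alpha\sum_i\cosh z_i$ satisfies $\Phi'=\langle p,u\rangle$.

Here $\tau\to\infty$. Otherwise the margins would stay bounded, which would make $\lambda$ diverge. Since $\|z\|_\infty\ge\gamma_1\tau$, we have $\Phi\ge\alpha e^{\gamma_1\tau}$. By Lemma 4, $\min_ju_j$ must then be unbounded above, so $L\to0$. Now (13) gives $\Phi'\le\gamma\Phi+3\Lambda$, and therefore $\gamma\ge\gamma_1$. By (14), every limit point $\beta$ minimizes $\|\beta\|_1$ subject to $X\beta\ge\mathbf 1$.

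Linear programming duality gives $\mu\ge0$ with $\|X^\top\mu\|_\infty\le1$ and $\|\mu\|_1=\|\beta\|_1$, such that $|(X^\top\mu)_i|=1$ on the support of $\beta$. We have $\|\mu\|_2\le4$ by (3), and $\langle\mu,g\rangle=\langle X^\top\mu,\sigma^*\rangle\le\sqrt k$. Lemma 2 yields
$$\|\beta\|_1=\|\mu\|_1\lesssim(m\sqrt k)^{1/3}=\sqrt k/\eta_2=\sqrt{m\eta_2}.$$
By Lemma 3, $\beta$ has $\lesssim m\eta_2$ nonzero entries. Lemma 1(b) gives the upper bound. Lemma 6, with $\varepsilon=\eta_2/(C\Lambda^C)$, gives the lower bound.

### D.4 Depth Three

Here the upper bound on $T$ forces a large margin. Put
$$\Phi=\alpha^{-2/3}\|w\|_2^2=\sum_i\big[(1-z_i)^{-2}+(1+z_i)^{-2}\big].$$
Then $\Phi(0)=2d$, $\Phi\to\infty$ as $\tau\to T$, and $\Phi'=2\langle p,u\rangle/\alpha$. By (13),
$$-(\Phi^{-1/2})'\le\gamma+\frac{3\Lambda}{\alpha\Phi^{3/2}} .$$
Let $\Phi_1=\max\{2d,\,6\Lambda T/\alpha\}$. Integrating from the last time at which $\Phi=\Phi_1$ gives
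$$\Phi_1^{-1/2}\le T\gamma+\tfrac12\Phi_1^{-1/2}.$$
Thus $\gamma\ge1/(2T\sqrt{\Phi_1})$. By Proposition 2,
$$k\gamma\gtrsim\min\Big\{\frac k{\sqrt{m\eta_3d}},\ \frac{k\sqrt\alpha}{(m\eta_3)^{3/4}}\Big\}\ge\eta_3 .$$
The last inequality holds because $\eta_3>k/m$, so that $\eta_3^3\le k^2/(md)$ and $\eta_3^7\le k^4\alpha^2/m^3$.

By (14), every limit point satisfies $\|\beta\|_{2/3}\lesssim k/\eta_3$. It is supported on the set $S$ from Appendix B.3, which has size $\lesssim m\eta_3$. Lemma 6, with $\varepsilon=\eta_3/(C\Lambda^C)$, gives $\operatorname{err}(\beta)\gtrsim\eta_3$. ∎

## Appendix E. Proof of Theorem 4

Put $\eta=(k/m)^{(N-1)/(N+1)}$. This choice gives
$$\eta^{-q}k^{1-q/2}=(m\eta)^{1-q/2}. \tag{15}$$
The assumption on $m$ makes $\eta$ small, and it makes $m\eta/k$ larger than any fixed power of $\Lambda$ that we need.

**A separator with a large margin.** Let $J=\{j:g_j\le\eta\}$. By (4), $|J|\le3m\eta$. Condition on any $g$ with this property, and let $s=\lceil100m\eta\rceil\le d$.

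Let $G$ be the submatrix of $ZB$ formed by the rows in $J$ and the first $s$ columns. Its rows are independent Gaussian vectors. Their covariance is a principal submatrix of $\Sigma$ minus a matrix of rank at most one, so it has at least $s-1$ eigenvalues that are at least $1$. Except with probability $e^{-cs}$, the least singular value of $G$ is therefore at least $\sqrt s/2$.

Let $v_0$ be the minimum-norm solution of $Gv_0=\mathbf 1$, extended by zeros. Then $\|v_0\|_2\le1$. This vector is independent of the rows of $Z$ outside $J$. Except with probability $d^{-2}$, we thus have $|(ZBv_0)_j|\le C\sqrt\Lambda$ for all $j\notin J$.

Put $\beta_0=R_0\sigma^*+v_0$, where $R_0=C\sqrt\Lambda/\eta$ with a large enough constant. By (2),
$$X\beta_0=\big(R_0+\langle\Sigma\sigma^*,v_0\rangle\big)g+ZBv_0\ge\mathbf 1 .$$
By Hölder's inequality and (15),
$$\|\beta_0\|_q^q\le R_0^qk^{1-q/2}+s^{1-q/2}\lesssim\eta^{-q}k^{1-q/2}.$$

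**The error of a near-maximizer.** Let $\beta$ have at least half of the maximum margin, and scale it so that $\min_j(X\beta)_j=1$. Then $\|\beta\|_q\le2\|\beta_0\|_q$, so Lemma 6 applies with $\varepsilon=\eta/(C\Lambda^C)$.

If $\operatorname{err}(\beta)\ge c$, we are done. Otherwise $\beta=R\sigma^*+v$, with
$$\|v\|_1\gtrsim\sqrt{m\eta},\qquad\|v\|_q^q\le\|\beta\|_q^q+R^qk^{1-q/2}\lesssim(m\eta)^{1-q/2}.$$
Hölder's inequality gives $\|v\|_1^{2-q}\le\|v\|_q^q\,\|v\|_2^{2-2q}$. Since $q<1$, it follows that $\|v\|_2\gtrsim1$. Hence $\operatorname{err}(\beta)\ge c\varepsilon\|v\|_2\gtrsim\eta$. ∎
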